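# Solving variational inequality problems in Hilbert space via Gaussian smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Qi smoothed the projection onto a closed convex set $X\subset\mathbb R^n$ by convolution and obtained a Newton method for variational inequality problems. It converges globally for generalized $P_0$-functions $F$ with a nonempty bounded solution set, and superlinearly under semismoothness and nonsingularity assumptions. We prove a stronger theorem in a separable Hilbert space, for generalized $P_0$-functions such that $I-F$ and its derivative are weak-to-norm continuous. In $\mathbb R^n$ the last condition only says that $F$ is continuously differentiable. Our method uses exact Gaussian averages of the projection and inverts one linear operator per iteration. If the solution set is nonempty and bounded, the iterates are relatively compact and all their accumulation points are solutions. They converge Q-superlinearly to a solution $x^*$ if the projection is directionally differentiable at $x^*-F(x^*)$ and the directional derivative of the residual at $x^*$ has no nonzero root. Under these two conditions the superlinear iteration bound is also asymptotically independent of the discretization. For every $X$, both conditions hold for Gaussian-almost every constant perturbation of $F$ for which the problem is solvable. In that case a variant of the method eventually needs no integrals and only two projections per iteration.

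*Keywords:* Variational inequalities; Smoothing; Gaussian measure; Superlinear convergence; Mesh independence

## 1. Introduction

Smoothing is a standard way of bringing Newton's method to bear on constrained problems. This paper is concerned with smoothing in infinitely many dimensions. Let $H$ be a real separable Hilbert space, $X\subset H$ a nonempty closed convex set, and $F:H\to H$. The variational inequality problem (VIP) asks for $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X. \tag{1.1}$$

Write $T:=I-F$, and let $\Pi_X$ be the metric projection onto $X$. The solutions of (1.1) are the zeros of

$$W(x):=x-\Pi_X(T(x)). \tag{1.2}$$

For $H=\mathbb R^n$, Sun and Qi [28] replaced $\Pi_X$ by its convolution with a kernel and applied the smoothing Newton method of [25]. Their main result has two parts. If $F$ is a continuously differentiable generalized $P_0$-function and the solution set is nonempty and bounded, then the iterates are bounded and their accumulation points are solutions [28, Theorem 4.4]. The convergence is superlinear if all generalized Jacobians of the reformulation at the solution are nonsingular and a first-order expansion holds [28, Theorem 4.5]. They derive this expansion from semismoothness of $\Pi_X$.

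Later finite-dimensional work treated definable sets [8] and relaxed nonsingularity [5,12,19]. It still rests on semismoothness, or on tameness assumptions that imply it. In infinite dimensions, smoothing and semismooth Newton methods are well developed once a Newton derivative is given [1,7]. Usable Newton derivatives, however, are known for special sets. The main cases are pointwise constraints in Lebesgue spaces [17,29] and the unilateral obstacle-type problems of Christof and Wachsmuth [9], and both require a gap between two norms. Mesh independence was proved in [19] for pointwise bounds under a strict complementarity condition. Josephy-type methods need no regularity of $\Pi_X$, but every step solves a linearized VIP over $X$; see [20] for recent results. We know of no result giving superlinear convergence in Hilbert space, over arbitrary closed convex sets, for a method whose subproblems are linear equations.

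We give such a result. Throughout, $F$ is a generalized $P_0$-function, which includes every monotone function, and $T$ and $T'$ are weak-to-norm continuous. Thus every $F$ allowed in [28, Theorem 4.4] is allowed here. For a predictor–corrector method based on Gaussian averages of $\Pi_X$, we prove the following.

1. The global convergence theorem of [28] holds in $H$, in the norm topology (Theorem 4.3).
2. Suppose that $x^*$ is a solution, that $\Pi_X$ has directional derivatives at the single point $T(x^*)$, and that $W'(x^*;v)\ne0$ for $v\ne0$. Then the convergence is Q-superlinear (Theorem 4.7). Even in $\mathbb R^n$ these conditions are strictly weaker than semismoothness and nonsingularity.
3. For every $X$, both conditions hold for $F-q$ for Gaussian-almost every $q$ such that the problem has a solution (Theorem 4.8). For these $q$, a variant eventually uses two projections per iteration and no integrals (Theorem 4.11).
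4. Under the conditions in item 2, all sufficiently fine discretizations are solved to residual $\tau$ in $o(\log(1/\tau))$ iterations, with a bound independent of their dimension (Theorem 4.9).

Section 2 collects the tools, including a Sard-type theorem for Lipschitz maps in $H$. Section 3 studies Gaussian smoothing. Its key result, Theorem 3.4, shows that the limits of the averaged Newton operators are invertible even when generalized Jacobians are singular. The algorithm and its convergence are the subject of Section 4, and Section 5 discusses the limits of the results.

## 2. Preliminaries

We fix an orthogonal decomposition $H=H^1\oplus\dots\oplus H^m$, $m\ge1$, and use superscripts for components. A *product set* is a set $X^1\times\dots\times X^m$ with each $X^j\subset H^j$ nonempty, closed and convex. We assume that $X$ is a product set. For $m=1$ this is no restriction.

We often use the following elementary fact. If uniformly bounded operators $B_k$ converge strongly to $B$, and $K_k$ converges in norm to a compact operator $K$, then

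$$\|B_kK_k-BK\|\to0. \tag{2.1}$$

### 2.1. Derivatives of the projection operator

A Gaussian measure on $H$, centered or not, is *nondegenerate* if its covariance is injective. Such a measure gives positive mass to every ball.

**Theorem 2.1** (Aronszajn [2], Phelps [23]; see [3, Chapter 6]). *If $p:H\to H$ is Lipschitz, then the set of points where $p$ is not Gâteaux differentiable is Borel, and it is null for every nondegenerate Gaussian measure.*

We write $p'(y)$ for the Gâteaux derivative and $p'(y;h)$ for the one-sided directional derivative, with limits taken in norm. If $p$ is Lipschitz and $p'(y;h)$ exists, then $[p(y+t_kh_k)-p(y)]/t_k\to p'(y;h)$ whenever $t_k\downarrow0$ and $h_k\to h$.

Let $\mathcal F$ be the class of maps $p(y)=(p^1(y^1),\dots,p^m(y^m))$ with firmly nonexpansive components:

$$\|p^j(a)-p^j(b)\|^2\le\langle p^j(a)-p^j(b),a-b\rangle,\qquad a,b\in H^j. \tag{2.2}$$

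These maps are nonexpansive. A block diagonal linear operator $B$ belongs to $\mathcal F$ if and only if $\|2B-I\|\le1$. Let $\mathcal P$ consist of the members of $\mathcal F$ that are gradients of real functions.

**Proposition 2.2.** (i) *The projection onto a product set belongs to $\mathcal P$. The class $\mathcal P$ is closed under pointwise limits of sequences and under the rescalings $p\mapsto[p(y+t\,\cdot)-x]/t$, $t>0$.*

(ii) *If $p\in\mathcal P$ and $p'(y)$ exists, then $p'(y)$ is block diagonal and self-adjoint, and $0\le p'(y)\le I$.*

**Proof.** (i) The projection satisfies (2.2) and is the gradient of $\frac12\|y\|^2-\frac12\operatorname{dist}(y,X)^2$ [31]. Rescaling preserves both properties. If $p_k=\nabla\varphi_k$ converge pointwise and $\varphi_k(0)=0$, then (2.2) and the identity $\varphi_k(y+h)-\varphi_k(y)=\int_0^1\langle p_k(y+th),h\rangle\,dt$ pass to the limit.

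(ii) We argue as in [28, Theorem 2.3]. Let $p=\nabla\varphi$. The gradient of $(s,t)\mapsto\varphi(y+sh+th')$ is Lipschitz and Gâteaux differentiable at the origin of $\mathbb R^2$, hence differentiable there. The two mixed derivatives therefore agree, so $p'(y)$ is self-adjoint. The other assertions follow from the block form and (2.2). □

### 2.2. Generalized $P_0$-functions

Following Facchinei and Pang (see [11,28]), we call $F$ a *generalized $P_0$-function* if for any $x\ne u$ in $H$ there is an index $j$ with $x^j\ne u^j$ and $\langle x^j-u^j,F^j(x)-F^j(u)\rangle\ge0$. In terms of $T=I-F$ this reads

$$x^j\neq u^j,\qquad \langle x^j-u^j,T^j(x)-T^j(u)\rangle\le\|x^j-u^j\|^2. \tag{2.3}$$

**Definition 2.3.** A map $T:H\to H$ is *admissible* if

- $I-T$ is a generalized $P_0$-function;
- $T$ is Fréchet differentiable;
- $x_k\rightharpoonup x$ weakly implies $T(x_k)\to T(x)$ and $T'(x_k)\to T'(x)$ in norm.

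*From now on $T=I-F$ is assumed to be admissible.* Then $T$ maps bounded sets to relatively compact sets, so each $T'(x)$ is a compact operator [10]. For $q\in H$, the map $T+q$ is admissible. So is the linear map $T'(x)$: apply (2.3) to $x+tv$ and $x$, and let $t\downarrow0$ along a sequence on which the index is constant.

**Lemma 2.4.** (i) *For $p\in\mathcal F$ and $0<\lambda<1$, the map $x\mapsto x-p(\lambda T(x))$ is injective. In particular, $I-\lambda BK$ is invertible if $B\in\mathcal F$ is linear and $K$ is linear and admissible.*

(ii) *Let $c>0$ and $0<\lambda_0<1$. The points $x$ satisfying $\|x-p(\lambda T(x))\|\le c$ for some $\lambda\in(0,\lambda_0]$ and some $p\in\mathcal F$ with $\|p(0)\|\le c$ form a bounded set.*

**Proof.** (i) Suppose that $x\ne u$ have the same image. By (2.2),
$$\|x^j-u^j\|^2\le\lambda\langle x^j-u^j,T^j(x)-T^j(u)\rangle\quad\text{for all }j,$$
which contradicts (2.3). The last assertion follows from the Fredholm alternative.

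(ii) Suppose that there is an unbounded sequence $x_k$ of such points, with data $\lambda_k,p_k$. After passing to a subsequence, $\|x_k^j\|\to\infty$ for $j$ in a nonempty set $J$, and the other components are bounded. The vectors $a_k:=x_k-p_k(\lambda_kT(x_k))+p_k(0)$ are bounded, and (2.2) gives
$$\|x_k^j-a_k^j\|^2\le\lambda_k\langle x_k^j-a_k^j,T^j(x_k)\rangle .$$
Put $u_k^j:=a_k^j$ for $j\in J$, and $u_k^j:=x_k^j$ otherwise. Then $\{u_k\}$ is bounded. For large $k$, (2.3) holds for $x_k,u_k$ with an index $j$, necessarily in $J$. The two inequalities give $(1-\lambda_0)\|x_k^j-a_k^j\|\le\|T(u_k)\|$. The right side is bounded, a contradiction. □

A *compact field* is a continuous map $f:H\to H$ such that $I-f$ maps bounded sets to relatively compact sets. A compact field maps closed bounded sets to closed sets. An injective compact field is open, by Schauder's invariance of domain theorem [10].

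**Lemma 2.5.** *Let $\Omega$ be an open ball, and let $w$ be a compact field with a zero in $\Omega$ and none on $\partial\Omega$. There is $\eta>0$ with the following property. If $f$ is an injective compact field and $\|f-w\|\le\eta$ on $\overline\Omega$, then $f(\Omega)$ contains the closed ball of radius $\eta$ about $0$. In particular, $\|f(x)\|\le\eta$ implies $x\in\Omega$.*

**Proof.** Since $w(\partial\Omega)$ is closed, $\|w\|\ge3\eta$ on $\partial\Omega$ for some $\eta>0$. Then $\|f\|\ge2\eta$ on $\partial\Omega$. Hence the open set $f(\Omega)$ and the closed set $f(\overline\Omega)$ have the same intersection with the stated ball. This intersection contains the image under $f$ of a zero of $w$. By connectedness it is the whole ball. □

**Corollary 2.6.** *An isolated solution of the VIP is its only solution.*

**Proof.** Let $\Omega$ be an open ball about the isolated solution whose closure contains no other solution. Let $u$ be any solution. For $0<\lambda<1$, the field
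$$f(x):=x-\Pi_X(\lambda T(x)+(1-\lambda)T(u))$$
vanishes at $u$. It is injective by Lemma 2.4(i), applied to $T$ plus a constant. As $\lambda\uparrow1$ it tends to $W$ uniformly on $\overline\Omega$. Lemma 2.5 gives $u\in\Omega$. □

Lemma 2.4(ii) adapts [28, Theorem 2.8]. Lemma 2.5 and its corollary adapt the weak univalence arguments of [26].

### 2.3. Regular values

Let $p:H\to H$ be nonexpansive, and define the normal map $E(y):=y-T(p(y))$. Call $q$ a *regular value* if, at every $y\in E^{-1}(q)$, the derivative $p'(y)$ exists and $I-T'(p(y))p'(y)$ is invertible. This invertibility is equivalent to that of $I-p'(y)T'(p(y))$.

In infinite dimensions a Lipschitz image of a null set need not be null [21]. So the next theorem does not follow by mapping the exceptional set of Theorem 2.1 forward.

**Theorem 2.7.** *For every nondegenerate Gaussian measure $\nu$, $\nu$-almost every $q$ is a regular value of $E$.*

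**Proof.** By separability it suffices to show that every $y_0$ has a neighborhood $U$ such that, for almost every $q$, the two properties hold at all points of $U\cap E^{-1}(q)$.

The operator $T'(p(y_0))$ is compact and $T'$ is continuous. Hence there are $r>0$, a subspace $V$ spanned by finitely many eigenvectors of the covariance of $\nu$, and a bounded operator $L:H\to V$ such that
$$\|T'(x)-L\|\le\tfrac14\quad\text{whenever }\|x-p(y_0)\|\le r.$$
Let $U$ be the open ball of radius $r$ about $y_0$. The map $R:=(T-L)\circ p\circ\Pi_{\overline U}$ is $\frac14$-Lipschitz. Thus $g:=(I-R)^{-1}$ is defined on $H$ and is $\frac43$-Lipschitz. Put
$$u:=p\circ g,\qquad \widetilde E(z):=z-Lu(z).$$
Then $\widetilde E(z)=E(g(z))$ whenever $g(z)\in U$.

Let $Z_0$ be the set where $u$ is not Gâteaux differentiable. Let $Z$ be the union of $Z_0$ with the set where the restriction of $I-Lu'(z)$ to $V$ is singular. The set $Z$ is Borel, so $\widetilde E(Z)$ is analytic and hence $\nu$-measurable.

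The measure $\nu$ is the product of a measure on $V^\perp$ and a measure on $V$ equivalent to Lebesgue measure. By Theorem 2.1 and Fubini's theorem, $Z_0\cap(a+V)$ is Lebesgue null for almost every $a\in V^\perp$. The map $\widetilde E$ is Lipschitz and sends each coset $a+V$ into itself. For almost every $a$, the finite-dimensional area formula therefore shows that
$$\widetilde E(Z)\cap(a+V)=\widetilde E(Z\cap(a+V))$$
is Lebesgue null. Hence $\nu(\widetilde E(Z))=0$.

Now let $q\notin\widetilde E(Z)$ and $y\in U\cap E^{-1}(q)$. Then $z:=g^{-1}(y)\notin Z$. Near $z$ we have $g=I+(T-L)\circ u$, so
$$A:=g'(z)=I+(T'(p(y))-L)u'(z)$$
exists. It is invertible because $\|A-I\|\le\frac13$. Since $p$ is Lipschitz, $p(y+tAh)=u(z+th)+o(t)$ for each $h$. Thus $p'(y)=u'(z)A^{-1}$ exists. Finally,
$$[I-T'(p(y))p'(y)]A=I-Lu'(z).$$
The right side is invertible, because $Lu'(z)$ has range in $V$ and the restriction to $V$ is nonsingular. □

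The reduction to finite-dimensional fibers comes from Smale's theorem for smooth Fredholm maps [27]. For a Sard theorem for smooth maps of Wiener space, see [13].

## 3. Smoothing approximations

### 3.1. Convolution with a Gaussian measure

Fix an orthonormal basis $\{e_i\}$ of $H$ and numbers $\sigma_i>0$ with $\sum_i\sigma_i^2=1$. Let $\zeta_i$ be independent standard normal variables, and put $\xi:=\sum_i\sigma_i\zeta_ie_i$. Then $\mathbb E\|\xi\|^2=1$. For $p\in\mathcal P$ and $\varepsilon>0$, define

$$G_p(\varepsilon,y):=\mathbb E\,p(y+\varepsilon\xi). \tag{3.1}$$

The map $G_p$ is Lipschitz, and $\|G_p(\varepsilon,y)-p(y)\|\le\varepsilon$. In $\mathbb R^n$ this is the convolution of [28] with a Gaussian kernel. Such averages in Hilbert space are classical [15]. We need their continuity with respect to $p$ as well as $(\varepsilon,y)$.

**Theorem 3.1.** (i) *$G_p$ is Gâteaux differentiable on $(0,\infty)\times H$, with*

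$$G_p'(\varepsilon,y)(\tau,h)=\mathbb E\,p'(y+\varepsilon\xi)(h+\tau\xi). \tag{3.2}$$

*Its partial derivative in $y$, denoted by $S_p(\varepsilon,y)$, is block diagonal and self-adjoint, and lies between $0$ and $I$.*

(ii) *Let $p_k\to p$ pointwise in $\mathcal P$, $\varepsilon_k\to\varepsilon>0$ and $y_k\to y$. Then $G_{p_k}(\varepsilon_k,y_k)\to G_p(\varepsilon,y)$, and $G_{p_k}'(\varepsilon_k,y_k)\to G_p'(\varepsilon,y)$ strongly.*

**Proof.** (i) By Theorem 2.1, $p'(y+\varepsilon\xi)$ exists almost surely. The difference quotients of the integrand in the direction $(\tau,h)$ are bounded by $\|h\|+|\tau|\|\xi\|$. Dominated convergence gives (3.2). The rest follows from Proposition 2.2.

(ii) The values converge by dominated convergence. Integration by parts in the variable $\zeta_i$ gives
$$\mathbb E\,p'(y+\varepsilon\xi)e_i=\frac1{\varepsilon\sigma_i}\mathbb E[\zeta_i\,p(y+\varepsilon\xi)],$$
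$$\mathbb E\,p'(y+\varepsilon\xi)(\sigma_i\zeta_ie_i)=\frac1\varepsilon\mathbb E[(\zeta_i^2-1)\,p(y+\varepsilon\xi)].$$
Both right sides converge along $(p_k,\varepsilon_k,y_k)$, again by dominated convergence. Since $\|S_{p_k}\|\le1$, the first identity proves strong convergence of the derivatives in $y$.

The derivative in $\varepsilon$ is the sum over $i$ of the second expressions. The terms with $i>n$ contribute at most $(\sum_{i>n}\sigma_i^2)^{1/2}$ in norm, uniformly in $(p,\varepsilon,y)$. Hence the derivatives in $\varepsilon$ converge too. □

### 3.2. Homogeneous limits

The next theorem takes the place of semismoothness. It requires the displacement from $y^*$ to be of the order of the smoothing parameter, and the algorithm will guarantee this.

**Theorem 3.2.** *Let $x^*,y^*\in H$, $\Pi_k\in\mathcal P$ and $0<\varepsilon_k\to0$. Suppose that*
$$p_k:=[\Pi_k(y^*+\varepsilon_k\,\cdot)-x^*]/\varepsilon_k$$
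*converges pointwise to a positively homogeneous map $p$. Let $h_k\to h$ and $y_k:=y^*+\varepsilon_kh_k$. Then $S_{\Pi_k}(\varepsilon_k,y_k)\to S_p(1,h)$ strongly, and*

$$\rho_k:=G_{\Pi_k}(\varepsilon_k,y_k)-x^*-G_{\Pi_k}'(\varepsilon_k,y_k)(\varepsilon_k,y_k-y^*)=o(\varepsilon_k). \tag{3.3}$$

**Proof.** For all $\tau>0$ and $u\in H$,
$$G_{\Pi_k}(\varepsilon_k\tau,y^*+\varepsilon_ku)=x^*+\varepsilon_kG_{p_k}(\tau,u).$$
Hence $G'_{\Pi_k}(\varepsilon_k,y_k)=G'_{p_k}(1,h_k)$. Theorem 3.1(ii) gives the first assertion, and also
$$\rho_k/\varepsilon_k\to G_p(1,h)-G_p'(1,h)(1,h).$$
This limit is zero because $G_p(t,th)=tG_p(1,h)$ for $t>0$. □

We next study the operators $S_p(1,h)$. Their eigenvectors for the eigenvalues $0$ and $1$ are shared by every derivative of $p$.

**Lemma 3.3.** *Let $p\in\mathcal P$ and $S:=S_p(1,h)$. At every point $z$ where $p'(z)$ exists, $p'(z)=S$ on $\ker S\oplus\ker(I-S)$.*

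**Proof.** Let $Su=0$. Then $\mathbb E\langle p'(h+\xi)u,u\rangle=0$, so $p'(h+\xi)u=0$ almost surely. By self-adjointness, the Lipschitz function $f:=\langle p(\cdot),u\rangle$ has Gâteaux gradient $p'(z)u$ wherever $p'(z)$ exists. This gradient vanishes almost surely at $h+\xi$.

Let $H_n:=\operatorname{span}\{e_1,\dots,e_n\}$, and let $\xi_{>n}$ be the component of $\xi$ in $H_n^\perp$. By Fubini's theorem, $f$ is almost surely constant on $h+\xi_{>n}+H_n$. Therefore
$$|f(h+a)-f(h)|\le2\|u\|\,\mathbb E\|\xi_{>n}\|,\qquad a\in H_n.$$
Letting $n$ increase, we find that $f$ is constant on a dense set, hence on $H$. Thus $p'(z)u=0$ wherever $p'(z)$ exists.

If $Su=u$, apply the same argument to $I-p$, which also belongs to $\mathcal P$. □

**Theorem 3.4.** *Let $p\in\mathcal P$ be positively homogeneous, and let $K$ be linear and admissible. If $v=p(Kv)$ only for $v=0$, then $I-S_p(1,h)K$ is invertible for every $h\in H$.*

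**Proof.** Put $S:=S_p(1,h)$, and suppose that $I-SK$ is not invertible. Let $M$ be the orthogonal complement of $\ker S\oplus\ker(I-S)$. For $0<\delta<\frac12$, let $M_\delta$ be the spectral subspace of $S$ for $[\delta,1-\delta]$. These spaces split along the blocks, and their union is dense in $M$. Choose increasing finite-dimensional subspaces $V_n$ that split along the blocks, each lie in some $M_\delta$, and have dense union in $M$.

*Step 1: finite-rank perturbations of $S$.* Fix $V=V_n\subset M_\delta$. Let $Z$ range over the block diagonal operators with $Z=\Pi_VZ\Pi_V$, not necessarily self-adjoint. As coordinates for $Z$ we use its entries in orthonormal bases of the blocks of $V$. We claim that $I-(S+Z)K$ is never invertible.

Since $I-SK$ is Fredholm of index zero, there is a finite-rank operator $R$ such that $A_\lambda:=I-\lambda SK+R$ is invertible for all $\lambda$ near $1$. We have
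$$I-\lambda(S+Z)K=[I-(R+\lambda ZK)A_\lambda^{-1}]A_\lambda .$$
Let $D_\lambda(Z)$ be the determinant of the restriction of the bracket to the finite-dimensional space $V+\operatorname{ran}R$. It vanishes exactly when the left side is not invertible. It is continuous in $(\lambda,Z)$. It is affine in each coordinate of $Z$, since changing one coordinate is a rank-one change.

If $\|Z\|\le\delta$, then $\|2(S+Z)-I\|\le1$. Indeed, $M_\delta$ reduces both $S$ and $Z$; on it $\|2S-I\|\le1-2\delta$, and on its complement $Z=0$. By Lemma 2.4(i), $D_\lambda$ has no zero on the ball $\|Z\|\le\delta$ when $\lambda<1$ is near $1$. Consequently $D_1$ does not change sign on this ball.

Now $D_1(0)=0$, and $D_1(0)$ is the mean of the values of $D_1$ at the vertices of a small cube centered at $0$. All these values therefore vanish. Being affine in each coordinate, $D_1$ vanishes identically. This proves the claim.

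*Step 2: derivatives of $p$.* Suppose that $p'(z)$ exists. The operator $p'(z)-S$ is self-adjoint and block diagonal, and it vanishes on $M^\perp$ by Lemma 3.3. It is thus the strong limit of
$$Z_n:=\Pi_{V_n}(p'(z)-S)\Pi_{V_n}.$$
By (2.1) and Step 1, $I-p'(z)K$ is a norm limit of noninvertible operators, so it is not invertible. Hence no value taken by $E(z):=z-Kp(z)$ is regular. By Theorem 2.7, the range of $E$ contains no ball.

*Step 3: the range of $E$.* Apply Lemma 2.5 to $w(v):=v-p(Kv)$ and the unit ball. For $\|q\|\le\eta/2$ and $\lambda<1$ near $1$, the injective field $v\mapsto v-p(\lambda(Kv+q))$ has a zero $v_\lambda$ in that ball. Let $v$ be a weak limit of $v_\lambda$ along a sequence $\lambda\uparrow1$. Since $K$ is compact, $v=p(Kv+q)$, and so $E(Kv+q)=q$. The range of $E$ therefore contains a ball, contrary to Step 2. □

### 3.3. The smoothing-nonsmooth reformulation

For $p\in\mathcal P$ and $z=(\varepsilon,x)$ with $\varepsilon>0$, define

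$$Y(\varepsilon,x):=\frac{T(x)}{1+\varepsilon^2},\qquad P_p(\varepsilon,x):=x-G_p(\varepsilon,Y(\varepsilon,x)). \tag{3.4}$$

The map $Y$ is continuously differentiable on all of $\mathbb R\times H$. It corresponds to the regularization $F+\varepsilon^2I$, scaled so that compactness is preserved. We write $P:=P_{\Pi_X}$. Then

$$\|P(\varepsilon,x)-W(x)\|\le\varepsilon+\varepsilon^2\|T(x)\|. \tag{3.5}$$

With $P(0,\cdot):=W$, the VIP is equivalent to $(\varepsilon,P(\varepsilon,x))=0$.

**Theorem 3.5.** *The map $P_p$ is continuously Fréchet differentiable on $(0,\infty)\times H$, and $\partial_xP_p$ is invertible there. If $p_k\to p$ pointwise in $\mathcal P$, $\varepsilon_k\to\varepsilon>0$ and $x_k\rightharpoonup x$, then $P_{p_k}'(\varepsilon_k,x_k)\to P_p'(\varepsilon,x)$ in operator norm.*

**Proof.** The chain rule for Gâteaux derivatives applies because $G_p$ is Lipschitz. With $S:=S_p(\varepsilon,Y(z))$, it gives
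$$\partial_xP_p=I-(1+\varepsilon^2)^{-1}S\,T'(x),\qquad \partial_\varepsilon P_p=-\partial_\varepsilon G_p-S\,\partial_\varepsilon Y .$$
Along the stated sequences, $Y$, $\partial_\varepsilon Y$ and $T'$ converge in norm. Theorem 3.1(ii) and (2.1) give norm convergence of both partial derivatives. In particular, the Gâteaux derivative of $P_p$ is norm continuous, so it is a Fréchet derivative. Invertibility follows from Lemma 2.4(i). □

## 4. Algorithm and its convergence

For $\beta\ge3$, let
$$\mathcal N:=\{(\varepsilon,x):\varepsilon>0,\ \|P(\varepsilon,x)\|\le\beta\varepsilon\}.$$
The *Newton point* of $z=(\varepsilon,x)$ is the point $\hat x$ determined by

$$P(z)+P'(z)(-\varepsilon,\hat x-x)=0. \tag{4.1}$$

Call $u\in H$ *acceptable at $\varepsilon$* if
$$\|W(u)\|\le\varepsilon/2\quad\text{and}\quad\|W(u)\|\,\|T(u)\|\le1.$$
By (3.5), an acceptable point either solves the VIP or satisfies $(\|W(u)\|,u)\in\mathcal N$.

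**Algorithm 4.1.**

*Step 0.* Choose any $x_0\in H$ and $\varepsilon_0>0$. Choose $\beta\ge3$ so that $z_0:=(\varepsilon_0,x_0)\in\mathcal N$. Set $k:=0$.

*Step 1.* Compute the Newton point $\hat x_k$ of $z_k$. If $W(\hat x_k)=0$, stop. If $\hat x_k$ is acceptable at $\varepsilon_k$, set $z_{k+1}:=(\|W(\hat x_k)\|,\hat x_k)$ and go to Step 3.

*Step 2.* Compute $\Delta_k=(-\varepsilon_k/2,\Delta x_k)$ from $P(z_k)+P'(z_k)\Delta_k=0$. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $z_k+t\Delta_k\in\mathcal N$. Set $z_{k+1}:=z_k+t_k\Delta_k$.

*Step 3.* Increase $k$ by one and return to Step 1.

Both linear equations have the same operator $\partial_xP(z_k)$. The neighborhood and the predictor–corrector form come from noninterior continuation methods [4,6]. The method of [25,28] drives $\varepsilon$ to the square of the residual. Here $\varepsilon$ stays at least proportional to the residual, which is what allows Theorem 3.2 to be used.

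### 4.1. Global convergence

For use in Section 4.3, we state the next lemma uniformly over a family of sets.

**Lemma 4.2.** *Let $X_n$ be product sets with $\Pi_{X_n}\to\Pi_X$ pointwise. Fix $\beta$, $\varepsilon_0$ and $\delta>0$. Algorithm 4.1 is well defined for $X$ and for every $X_n$. The number of iterations with $\varepsilon_k\ge\delta$ has a bound independent of the set and of the starting point allowed in Step 0.*

**Proof.** We show that there is $\bar t\in(0,1]$ such that, for every set in the family and every $z\in\mathcal N$ with $\delta\le\varepsilon\le\varepsilon_0$, all $t\in(0,\bar t\,]$ pass the test of Step 2. Each iteration with $\varepsilon_k\ge\delta$ then gives $\varepsilon_{k+1}\le(1-\bar t/4)\varepsilon_k$, and the lemma follows.

Otherwise the test fails for some projections $p_l$ from the family, points $z_l=(\varepsilon_l,x_l)$, directions $\Delta_l$ and step lengths $t_l\to0$. We have $\|x_l-p_l(Y(z_l))\|\le(\beta+1)\varepsilon_0$, so $\{x_l\}$ is bounded by Lemma 2.4(ii). Pass to a subsequence on which $p_l\to p$ pointwise, $\varepsilon_l\to\varepsilon\ge\delta$ and $x_l\rightharpoonup x$.

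By Theorem 3.5, $\{\Delta_l\}$ is bounded. By the same theorem, $P_{p_l}'(z_l+st_l\Delta_l)\to P_p'(\varepsilon,x)$ uniformly for $s\in[0,1]$. Hence, for large $l$,
$$\|P_{p_l}(z_l+t_l\Delta_l)\|\le(1-t_l)\beta\varepsilon_l+o(t_l)\le\beta(1-t_l/2)\varepsilon_l .$$
So the test is passed, a contradiction. □

**Theorem 4.3.** *Let $I-F$ be admissible, and suppose that the solution set of the VIP is nonempty and bounded. Then Algorithm 4.1 either stops at a solution or generates an infinite sequence with $\varepsilon_k\to0$ and $W(x_k)\to0$. In the latter case $\{x_k\}$ is relatively compact in norm, and each accumulation point solves the VIP.*

**Proof.** Suppose that the algorithm does not stop. By Lemma 4.2, $\varepsilon_k\to0$. Let $\Omega$ be an open ball containing the solution set. The compact fields $f_k(x):=x-\Pi_X(Y(\varepsilon_k,x))$ are injective and tend to $W$ uniformly on $\overline\Omega$. Also $\|f_k(x_k)\|\le(\beta+1)\varepsilon_k$. By Lemma 2.5, $x_k\in\Omega$ for large $k$.

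Now (3.5) gives $W(x_k)\to0$. The identity $x_k=W(x_k)+\Pi_X(T(x_k))$ shows that $\{x_k\}$ is relatively compact. Its accumulation points are zeros of $W$. □

### 4.2. Superlinear convergence

**Assumption 4.4.** The point $x^*$ solves the VIP. With $y^*:=T(x^*)$ and $K:=T'(x^*)$:

(i) $p(h):=\Pi_X'(y^*;h)$ exists for every $h\in H$;

(ii) $v=p(Kv)$ only for $v=0$.

No uniformity in $h$ is required in (i). The map $p$ is positively homogeneous and belongs to $\mathcal P$. By (2.2), $v=p(Kv)$ implies $\langle v,F'(x^*)v\rangle\le0$. Thus (ii) holds whenever $\langle v,F'(x^*)v\rangle>0$ for $v\ne0$.

**Lemma 4.5.** *Under Assumption 4.4(i),*

$$W(x^*+d)=d-p(Kd)+o(\|d\|)\quad\text{as }d\to0. \tag{4.2}$$

*Condition* (ii) *is then equivalent to the existence of $c>0$ and an open ball $\Omega$ about $x^*$ such that*

$$\|x-x^*\|\le c\|W(x)\|,\qquad x\in\overline\Omega. \tag{4.3}$$

**Proof.** Let $t_k\downarrow0$ and $\|v_k\|=1$. Every subsequence has a further subsequence with $v_k\rightharpoonup v$. Along it, $Kv_k$ and $[T(x^*+t_kv_k)-y^*]/t_k$ both tend to $Kv$ in norm. Hence $p(Kv_k)$ and $[\Pi_X(T(x^*+t_kv_k))-x^*]/t_k$ both tend to $p(Kv)$. This proves (4.2).

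If (4.3) fails, then by (4.2) there are unit vectors $v_k\rightharpoonup v$ with $v_k-p(Kv_k)\to0$. Then $v_k\to p(Kv)$ in norm, so $v=p(Kv)$ and $\|v\|=1$. Thus (ii) fails. Conversely, (4.2) and (4.3) give $\|v\|\le c\|v-p(Kv)\|$ for all $v$. □

Under Assumption 4.4 we fix $\Omega$ as in (4.3), and we let $C$ be the closure of $\{\lambda T(x):0\le\lambda\le1,\ x\in\overline\Omega\}$. The set $C$ is compact.

**Lemma 4.6.** *Let Assumption 4.4 hold. Let $\Pi_k$ be projections onto product sets, and write $P_k:=P_{\Pi_k}$ and $W_k:=I-\Pi_k\circ T$. Let $z_k=(\varepsilon_k,x_k)$ satisfy $0<\varepsilon_k\to0$ and $\|P_k(z_k)\|\le\beta\varepsilon_k$. Suppose that*

$$\sup_C\|\Pi_k-\Pi_X\|=o(\varepsilon_k),\qquad(\Pi_k-\Pi_X)(y^*+\varepsilon_kh)=o(\varepsilon_k)\ \text{ for each }h. \tag{4.4}$$

*Then $x_k-x^*=O(\varepsilon_k)$, and the inverses $\partial_xP_k(z_k)^{-1}$ are bounded. The Newton points computed from $P_k$ satisfy*
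$$\hat x_k-x^*=o(\varepsilon_k),\qquad W_k(\hat x_k)=o(\varepsilon_k).$$

**Proof.** The injective compact fields $f_k(x):=x-\Pi_k(Y(\varepsilon_k,x))$ satisfy $\sup_{\overline\Omega}\|f_k-W\|=o(\varepsilon_k)$ and $\|f_k(x_k)\|\le(\beta+1)\varepsilon_k$. By Lemma 2.5, $x_k\in\Omega$ for large $k$. Then (4.3) gives $x_k-x^*=O(\varepsilon_k)$.

Put $y_k:=Y(z_k)$. The vectors
$$h_k:=(y_k-y^*)/\varepsilon_k=K(x_k-x^*)/\varepsilon_k+o(1)$$
form a relatively compact set. It therefore suffices to prove the remaining assertions along subsequences on which $h_k\to h$.

By (4.4) and Assumption 4.4(i), Theorem 3.2 applies with the limit $p$. Write $S_k:=S_{\Pi_k}(\varepsilon_k,y_k)$. By (2.1),
$$\partial_xP_k(z_k)=I-(1+\varepsilon_k^2)^{-1}S_kT'(x_k)\to I-S_p(1,h)K$$
in norm. The limit is invertible by Theorem 3.4, so the inverses are bounded.

Let $z^*:=(0,x^*)$. By (4.1) and the chain rule,

$$\begin{aligned}\partial_xP_k(z_k)(\hat x_k-x^*)&=P_k'(z_k)(z_k-z^*)-P_k(z_k)\\&=\rho_k+S_k[Y(z_k)-Y(z^*)-Y'(z_k)(z_k-z^*)],\end{aligned} \tag{4.5}$$

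with $\rho_k$ as in (3.3). Both terms on the right are $o(\varepsilon_k)$, so $\hat x_k-x^*=o(\varepsilon_k)$. Finally, $W$ is Lipschitz near $x^*$, and $W_k(\hat x_k)=W(\hat x_k)+o(\varepsilon_k)$ by (4.4). □

**Theorem 4.7.** *Let $I-F$ be admissible, and let Assumption 4.4 hold. Then $x^*$ is the only solution of the VIP. From any starting point, Algorithm 4.1 either stops at $x^*$, or executes Step 2 only finitely often and satisfies*

$$x_k\to x^*,\qquad\|x_{k+1}-x^*\|=o(\|x_k-x^*\|),\qquad\varepsilon_{k+1}=o(\varepsilon_k).$$

*Suppose in addition that $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$ as $x\to x^*$, and that*

$$\|\Pi_X(y^*+h)-x^*-\Pi_X'(y^*+h)h\|\le c_1\|h\|^2 \tag{4.6}$$

*for all small $h$ at which the derivative exists. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$ and $\varepsilon_{k+1}=O(\varepsilon_k^2)$.*

**Proof.** Uniqueness follows from (4.3) and Corollary 2.6. Suppose that the algorithm does not stop. Then $\varepsilon_k\to0$ by Lemma 4.2, and Lemma 4.6 applies with $\Pi_k=\Pi_X$. Hence $x_k\to x^*$, and $\hat x_k$ is acceptable for all large $k$.

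It follows that $\varepsilon_k=\|W(x_k)\|=O(\|x_k-x^*\|)$ for large $k$. Since $x_{k+1}-x^*$ and $\varepsilon_{k+1}$ are $o(\varepsilon_k)$, the first part is proved.

The left side of (4.6) never exceeds $2\|h\|$. After enlarging $c_1$, (4.6) therefore holds at all points of differentiability. By (3.2) and (3.3), $\rho_k$ is the expectation of the vector on the left of (4.6) at $h=y_k-y^*+\varepsilon_k\xi$. Thus
$$\|\rho_k\|\le c_1(\|y_k-y^*\|^2+\varepsilon_k^2)=O(\varepsilon_k^2).$$
The second term in (4.5) is also $O(\varepsilon_k^2)$. Hence $x_{k+1}-x^*=O(\varepsilon_k^2)$, which gives both quadratic estimates. □

In $\mathbb R^n$, semismoothness of $\Pi_X$ at $y^*$ implies Assumption 4.4(i), and strong semismoothness implies (4.6). The nonsingularity hypothesis of [28, Theorem 4.5] implies (4.3) by Clarke's inverse function theorem, and hence implies Assumption 4.4(ii).

The next theorem shows that, for almost all data, no local assumption has to be checked.

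**Theorem 4.8.** *Let $X$ be any product set, let $I-F$ be admissible, and let $\nu$ be any nondegenerate Gaussian measure on $H$. For $\nu$-almost every $q$ the following holds. If the VIP for $F-q$ on $X$ has a solution $x^*$, then Assumption 4.4 holds for this problem, and $\Pi_X$ is Gâteaux differentiable at $y^*=T(x^*)+q$. Consequently the solution is unique, and from any starting point Algorithm 4.1 stops at it or converges to it Q-superlinearly.*

**Proof.** By Theorem 2.7, almost every $q$ is a regular value of $E=I-T\circ\Pi_X$. If $x^*$ solves the problem, then $x^*=\Pi_X(y^*)$ and $E(y^*)=q$. Hence $\Pi_X'(y^*)$ exists and $I-\Pi_X'(y^*)T'(x^*)$ is invertible. This gives Assumption 4.4 for the admissible map $T+q$, and Theorem 4.7 applies. □

### 4.3. Mesh independence

Let $X_n$ be product sets with $\Pi_{X_n}\to\Pi_X$ pointwise, that is, $X_n\to X$ in the sense of Mosco. We attach the subscript $n$ to $W$ and $\mathcal N$ when $X$ is replaced by $X_n$. If $X_n$ and $x_0$ lie in $\operatorname{span}\{e_1,\dots,e_n\}$, then so do all iterates, and (3.1) is an $n$-dimensional convolution. This is the Galerkin discretization of the VIP.

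Run Algorithm 4.1 on each $X_n$ with the same $\beta$ and $\varepsilon_0$. For example, $x_0=0$ is allowed for all $n$ when $\beta$ is large. Let $N_n(\tau)$ be the number of iterations needed to obtain a point with $\|W_n(x)\|\le\tau$.

**Theorem 4.9.** *Let $I-F$ be admissible, and let Assumption 4.4 hold for the limit set $X$. Then $N(\tau):=\limsup_{n\to\infty}N_n(\tau)$ is finite for every $\tau>0$, and*
$$N(\tau)=o(\log(1/\tau))\quad\text{as }\tau\downarrow0.$$
*No regularity is required of the problems on $X_n$.*

**Proof.** Pointwise convergence of nonexpansive maps is uniform on compact sets, in particular on $C$. Lemma 2.5 therefore gives $n_0$ and $\delta_0>0$ such that $x\in\Omega$ whenever $n\ge n_0$, $(\varepsilon,x)\in\mathcal N_n$ and $\varepsilon\le\delta_0$. After decreasing $\delta_0$, (3.5) gives $\|W_n(x)\|\le(\beta+2)\varepsilon$ at these points. It is thus enough to prove both assertions for the number of iterations with $\varepsilon_k\ge\tau$. Finiteness follows from Lemma 4.2.

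Fix $\theta\in(0,\frac12)$. We claim that there is $\delta>0$ with the following property. For every $\tau\in(0,\delta)$ and all sufficiently large $n$, each $z\in\mathcal N_n$ with $\tau\le\varepsilon\le\delta$ has an acceptable Newton point satisfying $\|W_n(\hat x)\|\le\theta\varepsilon$.

Suppose not. Then for each $l$ there is $\tau_l\in(0,1/l)$ such that, for infinitely many $n$, this fails at some point with $\tau_l\le\varepsilon\le1/l$. Let $\{d_i\}$ be dense in $H$. Choose one of these $n$, say $n_l$, so large that $\|\Pi_{X_{n_l}}-\Pi_X\|\le\tau_l/l$ on the compact set
$$C\cup\{y^*+td_i:0\le t\le1,\ i\le l\}.$$
For the corresponding points $z_l$, condition (4.4) holds with each $h=d_i$. By nonexpansiveness it holds with every $h$. Lemma 4.6 now contradicts the choice of $z_l$. This proves the claim.

By Lemma 4.2, at most $M(\delta)$ iterations have $\varepsilon_k\ge\delta$, with $M(\delta)$ independent of $n$. By the claim, for large $n$ at most
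$$M(\delta)+1+\frac{\log(\delta/\tau)}{\log(1/\theta)}$$
iterations have $\varepsilon_k\ge\tau$. Divide by $\log(1/\tau)$, let $\tau\downarrow0$, and then let $\theta\downarrow0$. □

### 4.4. A variant with finitely many integrals

As noted in [28], a convolution in many variables is hard to evaluate. In the situation of Theorem 4.8 it is needed only in an initial phase.

Let $i(k)$, $k\ge0$, be a sequence in which each index of the basis $\{e_i\}$ occurs infinitely often. We maintain vectors $b_i\in H$, all initially zero.

**Algorithm 4.10.** Run Algorithm 4.1, with the following step inserted at the start of every iteration.

*Step 1a.* Put $s:=\sqrt{\varepsilon_k}$ and replace $b_{i(k)}$ by
$$[\Pi_X(T(x_k)+se_{i(k)})-\Pi_X(T(x_k))]/s.$$
Let $B_k:=\sum_{i\le n}\langle e_i,\cdot\rangle b_i$, where $n\le\min\{k+1,\dim H\}$ is the largest integer for which this operator has norm at most $2$. If $I-B_kT'(x_k)$ is invertible, compute
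$$\tilde x_k:=x_k-[I-B_kT'(x_k)]^{-1}W(x_k).$$
If $W(\tilde x_k)=0$, stop. If $\tilde x_k$ is acceptable at $\varepsilon_k$, set $z_{k+1}:=(\|W(\tilde x_k)\|,\tilde x_k)$ and go to Step 3. In all other cases go to Step 1.

The choice $n=1$ is always available, because $\|b_1\|\le1$. Since $B_k$ has finite rank, the linear equation reduces to a finite system.

**Theorem 4.11.** *Theorem 4.3 holds for Algorithm 4.10. Suppose further that Assumption 4.4 holds and that $\Pi_X$ is Gâteaux differentiable at $y^*$, as in Theorem 4.8. Then the algorithm stops at $x^*$ or converges to it Q-superlinearly, and Steps 1 and 2 are executed only finitely often. Each sufficiently late iteration uses two projections, one evaluation of $F$ and one of $F'$.*

**Proof.** A successful Step 1a at least halves $\varepsilon$ and stays in $\mathcal N$. So the proofs of Lemma 4.2 and Theorem 4.3 remain valid.

Under the further hypotheses, suppose that the algorithm does not stop. Lemma 4.6 gives $x_k-x^*=O(\varepsilon_k)$. Put $S:=\Pi_X'(y^*)$. When $i(k)=i$, the new value of $b_i$ is
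$$[\Pi_X(y^*+se_i)-x^*]/s+O(\sqrt{\varepsilon_k}).$$
Hence $b_i\to Se_i$ for each $i$ as $k\to\infty$.

For fixed $n$, the operator $\sum_{i\le n}\langle e_i,\cdot\rangle b_i$ thus converges in norm to an operator of norm at most $1$. The integer chosen in Step 1a is therefore eventually at least $n$. Since $\|B_k\|\le2$, it follows that $B_k\to S$ strongly. By (2.1), $I-B_kT'(x_k)\to I-SK$ in norm. This limit is invertible by Assumption 4.4(ii) and the Fredholm alternative.

By (4.2), $W(x_k)=(I-SK)(x_k-x^*)+o(\|x_k-x^*\|)$. Consequently
$$\tilde x_k-x^*=o(\|x_k-x^*\|)=o(\varepsilon_k),$$
and $\tilde x_k$ is acceptable for all large $k$. The only new projections in such an iteration are those for $b_{i(k)}$ and $W(\tilde x_k)$. □

Updating one column at a time is an idea of Polak [24]. The role of compactness in superlinear convergence is familiar from quasi-Newton methods in Hilbert space [14].

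### 4.5. Examples

**Example 4.12.** Let $D\subset\mathbb R^d$, $d\le3$, be a bounded domain, and let $b\in\mathbb R^d$. Take $m=1$ and $H=H_0^1(D)$ with the inner product $\int_D\nabla u\cdot\nabla v$, and define
$$\langle F(u),v\rangle:=\int_D\big(\nabla u\cdot\nabla v+(b\cdot\nabla u+u^3)v\big).$$
Then $\langle T(u),v\rangle=\int_D(u\,b\cdot\nabla v-u^3v)$. Thus $T$ is the compact embedding $H\subset L^4(D)$ followed by a continuously differentiable map. Also $F$ is strongly monotone. Hence $T$ is admissible, and the VIP for $F-q$ is solvable for every $X$ and $q$.

The two-sided obstacle set $X=\{u:|u|\le1\text{ a.e.}\}$ is polyhedric, so $\Pi_X$ is directionally differentiable everywhere [16,22,30]. Theorems 4.7 and 4.9 therefore give superlinear convergence and mesh independence for *every* $q$, without strict complementarity. For any other nonempty closed convex set, such as $\{u:|\nabla u|\le1\text{ a.e.}\}$, Theorem 4.8 gives both for almost every $q$.

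**Example 4.13.** Both local hypotheses are weaker than semismoothness and nonsingularity already in $\mathbb R^2$.

(a) Let $X=\mathbb R_+^2$ and $F(x)=(x_1+x_2,x_1+x_2)$. Assumption 4.4 holds at $x^*=0$. But $W=F$ on the open negative orthant, so the generalized Jacobian $\partial W(0)$ contains a singular matrix.

(b) Let $X$ be the epigraph of a function $f\in C^{1,1}(\mathbb R)$ with $f''\in\{1,2\}$ almost everywhere, each value being taken on a set of positive measure in every interval. The points outside $X$ are $y=(s,f(s))+t(f'(s),-1)$ with $t>0$. Put $a:=(1,f'(s))$. Where $f''(s)$ exists, differentiating this parametrization gives
$$\Pi_X'(y)=\frac{aa^{\mathrm T}}{\|a\|^2+tf''(s)}.$$
At every exterior point, $\partial\Pi_X(y)$ thus contains the two matrices obtained with $f''=1$ and $f''=2$. They depend continuously on $y$ and act differently on $a$. Hence $\Pi_X$ is semismooth at no point outside $X$. Theorem 4.8 nevertheless applies to this set.

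**Example 4.14.** The compactness of $T$ cannot be omitted from Lemma 4.6. Let $H=\ell^2$ with its standard basis, $X=\{x:x\ge0\}$ and $F(x)=2(x-x^*)$, where all coordinates $a_i$ of $x^*$ are positive. Then $F$ is strongly monotone, $y^*=x^*$, and $\Pi_X'(y^*)=I$ by dominated convergence.

Take $x=x^*+2a_ie_i$ and $\varepsilon=\|W(x)\|=3a_i$. For large $i$ this pair lies in $\mathcal N$. Equation (4.1), read with Gâteaux derivatives, decouples into coordinates. The $i$th coordinate of $T(x)$ is $-a_i$, while the noise in that coordinate has standard deviation $3a_i\sigma_i=o(a_i)$. So the $i$th coordinate of $G_{\Pi_X}$ is $o(a_i)$, and its partial derivatives are $o(1)$. The $i$th coordinate of $\hat x$ is therefore $o(a_i)$, and $\|\hat x-x^*\|\ge(\frac13-o(1))\varepsilon$ as $i\to\infty$.

## 5. Concluding remarks

The convolution approach of Sun and Qi extends to separable Hilbert spaces when $I-F$ is admissible. There it yields superlinear convergence from directional differentiability at one point and the error bound (4.3). For every closed convex product set, these conditions hold for almost every constant perturbation that leaves the problem solvable. The resulting iteration bound carries over to fine discretizations.

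The results have several limits. They concern Algorithms 4.1 and 4.10 with Gaussian kernels, and they make no new claim about the squared smoothing method used in [28]. The local theory does not cover nonisolated solutions. Integrals and linear equations are assumed to be evaluated exactly. Algorithm 4.10 eventually avoids the integrals under the hypotheses of Theorem 4.11, but in infinite dimensions the size of its linear systems grows with $k$. It would be useful to know how much quadrature error Algorithm 4.1 can tolerate when the directional derivative of $\Pi_X$ is nonlinear.
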